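# Natural proofs and the reconstruction of almost all constant depth formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arithmetic formula computes a polynomial
$$f=F(\ell_1,\ldots,\ell_s),$$
where the *shape* $F$ is a tree of sum and product gates and the leaves $\ell_i$ are affine forms in $n$ variables. Kayal and Saha (STOC 2019) showed how to reconstruct almost all homogeneous depth three formulas of degree $O(\sqrt n)$. They asked whether natural lower bound proofs for other circuit classes also lead to reconstruction of almost all circuits in the class.

We answer this question for formulas of every constant depth. Over $\mathbb Q$, we give a polynomial-time algorithm that, for *every* shape of constant depth and polynomial size and for almost all choices of the leaves, turns black-box access to $f$ into a polynomial-size formula for $f$ of no larger product-depth. The shape is unknown to the algorithm, and nothing is assumed about fan-ins, degrees or homogeneity.

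The reduction uses the lower bound only as a black box. Our second result is that *any* algebraic natural proof against a shape, of any depth, can be used to recover almost all formulas of that shape exactly, provided the leaves are grouped into product gates of fan-in at least $2k+3$. Here $k$ is the degree of the polynomials that the natural proof examines.

Both results come from one observation. A suitable derivative of the natural proof, evaluated on the order-$k$ Taylor coefficients of $f$ at a moving point, cuts out the common zeros of any $k+1$ inputs of a product gate, however deep that gate lies.

## 1 Introduction

In the reconstruction problem, we may query a polynomial $f$ at points of our choice and must produce a small arithmetic circuit for it. An algorithm is *proper* if its output belongs to the same class as the hidden circuit.

**Reconstruction in the worst case.** Efficient proper algorithms are known for rather restricted models. Depth three circuits with constant top fan-in can be reconstructed, as generalized depth three circuits, in quasi-polynomial time [KS09, SSV25]. Sums of powers can be reconstructed when the exponent is much larger than the number of summands [KST26]. A polynomial-time algorithm for all depth three circuits would give a subexponential one for general circuits, by depth reduction [GKKS16, KS19]. This has directed attention to algorithms that work for almost all circuits.

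**Previous work on random formulas.** Random multilinear formulas, and random formulas on an alternating complete binary tree, were reconstructed in [GKL11, GKQ14]. The sum gates there have fan-in two. Kayal and Saha [KS19] handled a sum gate of large fan-in: they reconstructed non-degenerate homogeneous depth three circuits of degree $d$ when $n\ge 9d^2$. Their method decomposes a space of partial derivatives into a direct sum with one summand per term. It was extended to sums of powers of low-degree polynomials [GKS20, BHKX22] and to sums of polynomials in few linear forms [BGKS22]. These extensions use a specific complexity measure, together with a proof of independence tailored to the model.

Limaye, Srinivasan and Tavenas [LST21] have since proved superpolynomial lower bounds for all constant depths. The prospect of a learning algorithm for low-depth homogeneous formulas was one motivation for the alternative proof in [AGK+23]. We know of no published algorithm of this kind.

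**Our contribution.** We reconstruct almost all constant depth formulas of every shape in polynomial time. For example, product gates of fan-in two may sit between sum gates of fan-in $n^{100}$, and the degrees of the inputs of a gate may be arbitrarily unbalanced. The argument needs no direct sum decomposition. All it takes from [LST21] is one efficiently computable equation satisfied by small formulas.

### 1.1 The results

**Notations.** A *shape* is a rooted tree whose internal nodes are sum and product gates. Every gate has at least two inputs, and the two kinds of gates alternate along each path. The *size* $s$ is the number of leaves. The *product-depth* is the largest number of product gates on a path. Labelling the leaves by distinct variables $\mathbf z=(z_1,\dots,z_s)$ gives a read-once polynomial $F(\mathbf z)$, which we identify with the shape. A *formula of shape $F$* is obtained by substituting affine forms
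$$\ell_i=a_{i0}+a_{i1}x_1+\dots+a_{in}x_n$$
for the $z_i$. Every arithmetic formula can be written in this way, by merging gates and pushing scalars to the leaves. All coefficients are rational, and $b$ bounds their bit length.

**Non-degeneracy condition.** The precise conditions appear in Sections 4 and 5. They say that certain algebraic properties of $F(\mathbf z)$ survive the substitution $z_i=\ell_i$. They fail only on a hypersurface in the space of the coefficients $a_{ij}$.

**Theorem 1** (Constant depth formula reconstruction)**.** *Fix $c,\Delta\ge1$. There is a randomized $\mathrm{poly}(n,b)$ time algorithm with the following guarantee. For every shape $F$ of size at most $n^c$ and product-depth at most $\Delta$, there is a nonzero polynomial $\Theta_F$ of degree $\mathrm{poly}(n)$ in the $a_{ij}$ such that, whenever $\Theta_F\neq0$, the algorithm, given black-box access to $f=F(\ell_1,\ldots,\ell_s)$, outputs with high probability a formula of product-depth at most $\Delta$ and size $\mathrm{poly}(n)$ computing $f$.*

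By the Schwartz–Zippel lemma, the algorithm succeeds on random formulas whose coefficients are drawn from sets of polynomial size. These sets may differ from one coefficient to another, so random perturbations of an arbitrary formula are also covered. The case $\Delta=1$ consists of depth three circuits of any polynomial degree and top fan-in. Section 4.4 treats homogeneous formulas and sparse leaves.

**Reconstruction from an arbitrary natural proof.** Let $\mathcal V$ be the space of forms of degree $k$ in $\mathbf y=(y_1,\dots,y_m)$. Following [FSV17, GKSS17], a *$(k,m)$-natural proof against $F$* is a nonzero integer polynomial $D$ on $\mathcal V$ that vanishes on the degree-$k$ homogeneous part of every formula of shape $F$ in the variables $\mathbf y$. We write $\delta=\deg D$. We assume that $D$ comes with an integer point $v\in\mathcal V$ at which its top homogeneous part is nonzero; a random point will do.

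A *bottom gate* is a product gate whose inputs are all leaves.

**Theorem 2** (Natural proofs imply reconstruction)**.** *Let $F$ be a shape of size $s$ and any depth in which every leaf belongs to a bottom gate of fan-in at least $2k+3$. Let $D$ be any $(k,m)$-natural proof against $F$, and let $n\ge(2k+4)(m+1)$. There is an algorithm which, given black-box access to $D$ and to $f=F(\ell_1,\ldots,\ell_s)$, outputs a formula for $f$ that equals the hidden one up to reordering inputs and rescaling leaves. It succeeds whenever the $a_{ij}$ lie outside a hypersurface of degree $(s\delta)^{\mathrm{poly}(k)}$. Its running time is $(ns\delta b)^{\mathrm{poly}(k)}$, where $b$ also bounds the bit length of $v$ and of the coefficients of $D$.*

At constant depth and polynomial size, $k$ can be taken constant (Fact 4). Theorem 2 then gives exact recovery in polynomial time, unconditionally.

### 1.2 Limits of the results

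Theorem 1 cannot promise to return the hidden formula. A sum of products of pairs of linear forms has many other representations of the same size, and the cubic case is an overcomplete tensor decomposition problem. Our algorithm avoids these problems at the cost of a polynomial increase in size.

The exponents in Theorem 1 depend on $c$ and $\Delta$, and they are very large. We also use the independence of distinct leaves, so random circuits with shared gates are not covered.

### 1.3 Natural proofs and one-wayness

In the Boolean setting, natural proofs yield improper, approximate learning algorithms [CIKK16]. Theorem 2 is an arithmetic counterpart in which learning is proper and exact, and holds for almost all formulas, as proposed in [KS19, Section 1.3].

It also has a consequence for unbounded depth. Suppose that there are nonzero integer polynomials $D_m$ on the forms of degree $m$ in $m$ variables, whose degree, coefficient length and evaluation time are $2^{O(m)}$. Suppose that, for each $c$ and all large $m$, $D_m$ vanishes on the forms with formulas of size $m^c$. This is the usual parameter regime for algebraic natural proofs against formulas.

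A homogeneous part of a size-$s$ formula has size at most $s(s+1)$, by interpolation. So Theorem 2 applies with $k=m=\lceil s^\eta\rceil$ for any fixed $\eta>0$. Consequently, for every $\epsilon>0$, we can recover in time $2^{O(s^\epsilon)}$ formulas of any depth with random $s$-bit coefficients, provided $s^\epsilon\le n\le s$ and the leaves lie in bottom gates of fan-in at least $s^\epsilon$.

Thus, if this search problem is subexponentially hard for even one sequence of such shapes, then no such natural proofs exist against formulas, and hence none exist against general circuits.

## 2 Overview of our techniques

**Making a gate invisible.** Let $P$ be a product gate anywhere in the formula. Then $f=A+PH$, where $A$ is the formula with $P$ set to zero. At a point where $k+1$ inputs of $P$ vanish, $f$ and $A$ have the same Taylor expansion up to order $k$. So the order-$k$ Taylor coefficients of $f$ at that point come from a formula with one gate fewer.

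**Detecting one missing gate.** A natural proof $D$ only separates small formulas from random polynomials, which seems too coarse to notice one gate. Consider, however, the chain
$$D,\ \partial_vD,\ \partial_v^2D,\ \ldots$$
It begins with an equation for the Taylor coefficients of formulas with the shape of $A$, and it ends with a nonzero constant. Some member $E$ is therefore an equation whose gradient is nonzero. Restoring $P$ perturbs the Taylor coefficients by products of $k$ linear forms. Such products span $\mathcal V$, so the gradient of $E$ cannot annihilate them all. It follows that the common zeros of the $k+1$ inputs form a *component* of a variety that we can write down.

This component has codimension $k+1$. We can therefore find it inside a subspace of dimension $O(k)$, where solving polynomial equations is affordable.

**From components to a formula.** The components determine all inputs of $P$ except the $2k$ of largest degree. A second use of $E$ groups these inputs by gate. We obtain a short list containing, for every product gate, the product of all but $4k$ of its inputs. At constant depth, every node is a polynomial of *constant* degree in these products and the variables. Linear algebra then finishes the reconstruction, and spurious members of the list do no harm.

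**Related ideas.** Locating gates through special subvarieties is a known strategy. The singular locus of $f$ is used in [GKQ14], and subspaces on which $f$ vanishes are used in [SSV25]. The codimension of those loci grows with the top fan-in, whereas ours depends only on $k$. Kayal and Saha [KS19, Section 5] use the locus where a rank measure drops, within the span of the terms. Differentiating equations is familiar from the study of secant varieties [SS09]. Our way of extending an answer from a subspace to an arbitrary query point follows black-box factorization [KT90].

## 3 Basic definitions and facts

Varieties are taken over $\mathbb C$. In algorithms, a *component* is an irreducible component over $\mathbb Q$. For a node $Q$, we write $Q(\mathbf z)$ for its read-once polynomial and $\deg Q$ for the degree of that polynomial. When the variables are $\mathbf x$, the symbol $Q$ means $Q(\ell_1,\ldots,\ell_s)$.

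**Definition 3.1** (Companions)**.** The *companions* of a product gate $P$ are its inputs, together with those inputs of product gates above $P$ whose subtrees do not contain $P$.

Companions are leaves or sum gates, and their subtrees are disjoint. We have
$$F=A+PH, \tag{1}$$
where $A$ is obtained by setting the leaves below $P$ to zero, and $H$ is the product of the companions that are not inputs of $P$. Neither $A$ nor $H$ involves a leaf below $P$.

**Fact 1** (Irreducibility)**.** *If $Q$ is a leaf or a sum gate, then $Q(\mathbf z)$ is irreducible over $\mathbb C$.*

Indeed, suppose that a sum gate factors nontrivially as $GG'$. By multilinearity, $G$ and $G'$ partition its variables. For $z_i$ in $G$ and $z_j$ in $G'$ we have $\partial_i\partial_jQ\ne0$, so these two variables lie below the same input of $Q$. Then all variables lie below one input, which is impossible.

**Fact 2** (Computing components [Chi86, Gri86])**.** *Given rational polynomials of degree at most $e$ in $p$ variables, of total bit length $L$, the components of their zero set can be computed in time $(Le)^{\mathrm{poly}(p)}$. Each component is given by defining equations and a generic point.*

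There are at most $e^p$ components, by Bézout's inequality. Using the generic points, we can test containment of components. We can also find, by linear algebra, all polynomials of a given degree that vanish on a component.

**Fact 3** (Test sets [HS80])**.** *A random set of $\mathrm{poly}(n,\sigma)$ points from $\{1,\ldots,\mathrm{poly}(n,\sigma)\}^n$ has the following property with high probability: any two formulas of size at most $\sigma$ that agree on the set compute the same polynomial.*

**Fact 4** (Natural proofs at constant depth [LST21])**.** *For all constants $c,\Delta,\epsilon>0$ there is a constant $k$ such that, for large $n$, a single $D$ is a $(k,m)$-natural proof against all shapes of size at most $n^c$ and product-depth at most $\Delta$, with $m\le n^\epsilon$. It is the determinant of an explicit $\mathrm{poly}(n)$-size matrix of distinct coordinates of $\mathcal V$.*

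Appendix B gives a proof of the fact in this form. For $v$ we take a form whose matrix is the identity.

**Taylor coefficients.** Let $\mathbf w=(w_1,\ldots,w_s)$ be a tuple of linear forms in $\mathbf y$. For $G\in\mathbb C[\mathbf z]$, let $JG(\mathbf z,\mathbf w)\in\mathcal V$ and $dG(\mathbf z,\mathbf w)$ be the parts of $G(\mathbf z+\mathbf w)$ of degree $k$ and degree one in $\mathbf y$, respectively. Put
$$E_j=\partial_v^jD\qquad(0\le j\le\delta).$$
Then $E_0(JA)=0$ identically, while $E_\delta$ is a nonzero constant.

**Definition 3.2** (Index of a gate)**.** The *index* $j_P$ is the least $j\ge0$ for which $E_{j+1}(JA)$ is a nonzero polynomial in $(\mathbf z,\mathbf w)$.

Since $E_{j+1}=\langle\nabla E_j,v\rangle$, we have
$$E_{j_P}(JA)\equiv0,\qquad \nabla E_{j_P}(JA)\not\equiv0. \tag{2}$$

## 4 Constant depth formulas: Proof of Theorem 1

**The algorithm.** Take $D$ from Fact 4 with $\epsilon=1/2$. We may assume that $n$ is large, since otherwise $f$ can be interpolated directly. Where the algorithm uses $s$, the upper bound $n^c$ suffices.

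**Algorithm 1** Reconstruction of non-degenerate constant depth formulas

```
Input:  Black-box access to f.
Output: A formula of product-depth at most Δ computing f.
1. Compute a list of certificates. These give black-box access to all
   but 2k inputs of every product gate.
2. Group the certificates into candidates. These include the tail of
   every product gate.
3. Express the certificates and f by formulas, in Δ+1 rounds of
   linear algebra.
```

**Notations.** The following notations, and Claims 4.1–4.4, apply to any natural proof and any depth.

- Let $r=2k+3$. Let $\Pi$ be the subspace on which only $\mathbf t=(x_1,\dots,x_r)$ may be nonzero.
- Reserve $r+1$ disjoint *blocks* of $m$ further variables each, and identify each block with $\mathbf y$.
- For $g\in\mathbb Q[\mathbf x]$, let $J_\beta g(\mathbf x)$ and $d_\beta g(\mathbf x)$ be the parts of degree $k$ and degree one in the Taylor expansion of $g$ at $\mathbf x$ along block $\beta$. Thus $J_\beta f=JF(\boldsymbol\ell(\mathbf x),\mathbf w^\beta)$, where $w_i^\beta$ is the part of $\ell_i$ in block $\beta$.
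- Put $\Phi_{j,\beta}=E_j(J_\beta f)$. This is a polynomial in $\mathbf x$ of degree at most $s\delta$.
- An *extension* of $\Pi$ is a subspace $\Pi'$ spanned by $\Pi$ and one rational point, possibly in $\Pi$. Let $X_j(\Pi')$ be the zero set of $\Phi_{j,1},\ldots,\Phi_{j,r+1}$ in $\Pi'$.
- For a set $S$ of nodes, let $V_{\Pi'}(S)$ be their zero set in $\Pi'$. Write $X_j=X_j(\Pi)$ and $V(S)=V_\Pi(S)$.

We can evaluate $J_\beta f$ by interpolation from $f$, and $E_j$ by interpolation from $D$. Hence we can write down $\Phi_{j,\beta}$ on any extension and find the components of $X_j(\Pi')$ by Fact 2.

For a set $S=\{Q_0,\dots,Q_k\}$ of inputs of $P$, define
$$h_{\beta i}=\Big\langle\nabla E_{j_P}(J_\beta A),\ \prod_{l\ne i}d_\beta Q_l\Big\rangle .$$
Let $h$ be the square matrix of these polynomials with $1\le\beta\le k+1$ and $0\le i\le k$.

**Definition 4.1** (Non-degeneracy)**.** A formula is *non-degenerate* if no node vanishes at the origin and the following hold for every product gate $P$.

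- **(N1)** For every set $S$ of at most $2k+2$ companions of $P$, the forms $t_0^{\deg Q}\,Q|_\Pi(\mathbf t/t_0)$, for $Q\in S$, generate a prime ideal of $\mathbb C[t_0,\mathbf t]$ that has height $|S|$ and does not contain $t_0$.
- **(N2)** For every set $S$ of $k+1$ inputs of $P$, the polynomial $\det h\cdot\prod_ih_{1i}$ does not vanish identically on $V(S)$.

Appendix A shows that degenerate formulas lie on a hypersurface of degree $(s\delta)^{\mathrm{poly}(k)}$. Its equation is $\Theta_F$. From now on we assume non-degeneracy.

**Four claims.** The analysis rests on the following claims, which are proved in Section 6. In each, $P$ is a product gate and $\Pi'$ is any extension.

**Claim 4.1.** *Let $S$ be a set of at most $2k+2$ companions of $P$. Each $Q\in S$ has degree $\deg Q$ on $\Pi'$, and the ideal $(S)\subseteq\mathbb C[\Pi']$ is prime of height $|S|$. Every $g\in(S)$ can be written as $\sum_{Q\in S}u_QQ$ with $\deg(u_QQ)\le\deg g$.*

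**Claim 4.2.** *Let $S$ be a set of $k+1$ inputs of $P$. Then $V_{\Pi'}(S)$ is a component of $X_{j_P}(\Pi')$, and it is the only one containing $V(S)$. The Jacobian of $\Phi_{j_P,1},\dots,\Phi_{j_P,k+1}$ with respect to $\mathbf t$ has rank $k+1$ at some point of $V(S)$.*

**Claim 4.3.** *Let $S,S'$ be disjoint sets of $k$ companions of $P$. Let $G,G'$ be companions outside $S\cup S'$, possibly equal. Suppose that $g$ vanishes on $V_{\Pi'}(S,G)$ and on $V_{\Pi'}(S',G')$, and that $\deg g\le\deg Q$ for all $Q\in S\cup S'$. Then both $G$ and $G'$ divide $g$ on $\Pi'$.*

**Claim 4.4.** *Suppose that $P$ has more than $k$ inputs. Let $S$ be a set of $k$ of them, and put $R=PH/\prod_{Q\in S}Q$. Let $u$ be a nonzero constant times a product of distinct companions outside $S$. Then the graph $\lambda=R/u$ over $V(S)$ is a component of*
$$\Big\{(\mathbf t,\lambda)\in V(S)\times\mathbb C:\ E_{j_P}\Big(J_1f-\lambda u\prod_{Q\in S}d_1Q\Big)=0\Big\}.$$

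### 4.1 Step 1: Finding the inputs of product gates

A *certificate* is a triple $(j,C,C')$, where $0\le j<\delta$ and $C,C'$ are components of $X_j$, satisfying the following condition. The nonzero polynomials of least degree that vanish on $C\cup C'$ are the scalar multiples of one polynomial $q$, which is irreducible over $\mathbb Q$, has degree at most $s$, and satisfies $q(0)=1$. We call $q$ the *polynomial of the certificate*. There are at most $\delta(s\delta)^{2r}$ certificates, and we list them all.

To *extend* a certificate to $\Pi'$, find the components of $X_j(\Pi')$ containing $C$ and $C'$. Suppose that each is unique, and that the polynomials of degree at most $\deg q$ vanishing on their union are spanned by one polynomial $q'$ with $q'(0)=1$. Then the extension is $q'$. In every other case the extension is $0$. The *value* of the certificate at $\mathbf x\in\mathbb Q^n$ is the value at $\mathbf x$ of its extension to the span of $\Pi$ and $\mathbf x$.

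**Observation 4.1.** *Let $S,S'$ be disjoint sets of $k$ inputs of $P$. Let $G$ be another input, of degree at most that of every member of $S\cup S'$. Then $(j_P,V(S,G),V(S',G))$ is a certificate, and its value at every $\mathbf x$ is $G(\mathbf x)/G(0)$.*

*Proof.* By Claim 4.2, the components selected in any extension are $V_{\Pi'}(S,G)$ and $V_{\Pi'}(S',G)$. By Claim 4.3, the only polynomials of degree at most $\deg G$ that vanish on both are the scalar multiples of $G$. Claim 4.1 shows that $G$ is irreducible on $\Pi$. □

We call this a *genuine certificate for $G$*.

### 4.2 Step 2: Grouping the inputs

Order the inputs $Q_1,Q_2,\ldots$ of each product gate by non-increasing degree. Its *tail* is the set $\{Q_i:i>4k\}$, which may be empty. By Observation 4.1, every $Q_i$ with $i>2k$ has a genuine certificate.

Run through all $j$ and all $2k$-tuples of certificates, with polynomials $q_1,\dots,q_{2k}$. Extending a certificate along each coordinate direction of block 1 supplies its derivative $d_1q_i$ on $\Pi$. Form the variety
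$$Y=\big\{(\mathbf t,\lambda):\ q_1=\dots=q_k=0,\ \ E_j(J_1f-\lambda\, q_{k+1}\cdots q_{2k}\; d_1q_1\cdots d_1q_k)=0\big\}.$$
Define $Y'$ by exchanging the two halves of the tuple.

Each pair of components $\Gamma\subseteq Y$ and $\Gamma'\subseteq Y'$ defines a *bundle*. It consists of the certificates $(j,C,C')$ such that $C$ is a component of $\Gamma\cap\{\lambda=0\}$, $C'$ is a component of $\Gamma'\cap\{\lambda=0\}$, and the polynomial of the certificate has degree at most $\min_i\deg q_i$.

A *candidate* is any set of certificates obtained as follows. Start with a bundle. Choose at most $\Delta$ bundles, and delete the certificates whose polynomials occur in any of them. Then delete at most $4k\Delta$ further certificates. Since $k$ and $\Delta$ are constants, all candidates can be listed in polynomial time.

**Observation 4.2.** *For every nonempty tail, some candidate consists of exactly one genuine certificate for each member of the tail.*

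*Proof.* Let $P$ be the gate. Choose $j=j_P$ and genuine certificates for the members of
$$S=\{Q_{2k+1},\dots,Q_{3k}\},\qquad S'=\{Q_{3k+1},\dots,Q_{4k}\}.$$
Let $W$ be the product of the companions outside $S\cup S'$. By Claim 4.4, we may take $\Gamma$ and $\Gamma'$ to be graphs of nonzero scalar multiples of $W$ over $V(S)$ and $V(S')$. Call the resulting bundle $B_P$.

By Claim 4.1, the components of $\Gamma\cap\{\lambda=0\}$ are the varieties $V(S,G)$, where $G$ ranges over the companions outside $S\cup S'$. The analogous statement holds for $\Gamma'$. Consider a certificate $(j,V(S,G),V(S',G'))$ in $B_P$. Its polynomial is irreducible, and by Claim 4.3 it is divisible by both $G$ and $G'$. Distinct companions are not proportional on $\Pi$, by (N1), so $G=G'$.

Thus each member of $B_P$ corresponds to a different companion $G$ and has polynomial $G|_\Pi/G(0)$. By Observation 4.1, every member of the tail occurs, with a genuine certificate.

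Now delete the polynomials occurring in $B_{P'}$, for every product gate $P'$ above $P$ with a nonempty tail. This removes the members of those tails. It removes no member of the tail of $P$. Indeed, a companion of $P'$ is either a companion of $P$ that is not an input of $P$, or a node above $P$. In the second case its degree exceeds that of every input of $P$.

The unwanted certificates that remain correspond to $Q_1,\dots,Q_{2k}$ or to the first $4k$ inputs of a product gate above $P$. There are at most $4k\Delta$ of them. □

### 4.3 Step 3: Assembling a formula

A *tail product* is the product of the members of a tail.

**Observation 4.3.** *A node of product-depth at most $i$ is a polynomial of degree at most $(4k+1)^i$ in the variables $\mathbf x$ and the tail products of the gates in its subtree.*

*Proof.* A node of product-depth zero is affine. Sums do not increase the degree. A product gate multiplies its tail product by at most $4k$ nodes of smaller product-depth, and $1+4k(4k+1)^{i-1}\le(4k+1)^i$. □

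Choose a random test set $\mathcal H$, of a size specified below, and compute the values of $f$ and of all certificates on it. We assign formulas to certificates in rounds $i=0,\ldots,\Delta$.

In round $i$, an *item* is either a variable or a candidate whose certificates all received formulas in earlier rounds. A candidate stands for the product of those formulas. For $f$, and for each certificate still without a formula, we look for a linear combination of products of at most $(4k+1)^i$ items that has the required values on $\mathcal H$. This is a linear system of polynomial size. If it is solvable, any one solution supplies the formula. We stop when $f$ receives a formula.

A product of items can be written as one product gate. Therefore the formulas of round $i$ have product-depth at most $i$. Each round increases sizes by a polynomial factor that does not depend on $\mathcal H$. So we have in advance a bound $\sigma=\mathrm{poly}(n)$, with $\sigma\ge s$, on the size of every formula produced. Take $\mathcal H$ from Fact 3 for this $\sigma$.

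With high probability, any formula assigned to a genuine certificate for $G$ then computes $G/G(0)$, and any formula assigned to $f$ computes $f$.

It remains to see that $f$ receives a formula. We show by induction that a genuine certificate for a node of product-depth at most $i$ receives one by round $i$. The members of the tails in its subtree have product-depth at most $i-1$. By Observation 4.2 and the induction hypothesis, their tail products are items in round $i$, up to nonzero scalars. Observation 4.3 then shows that the linear system is solvable. The same argument applies to $f$ in round $\Delta$. This proves Theorem 1. □

### 4.4 Two variants

**Homogeneous formulas.** Suppose that the leaves are linear forms and that the inputs of each sum gate have equal degree. Set $x_n=1$. In Step 3, give each certificate the degree of its polynomial, and use only products whose total degree is at most that of the target. The expressions in Observation 4.3 obey this restriction. Padding the products with copies of $x_n$ then gives a homogeneous output formula of product-depth at most $\Delta$.

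**Sparse leaves.** Suppose that each leaf is a random linear form on a prescribed set of at least $n^{2\epsilon}$ variables, as may happen in a multilinear formula. Use Fact 4 with this $\epsilon$, and begin with a random invertible affine change of variables. The polynomial $\Theta_F$ involves only $O(n^\epsilon)$ coefficients of each transformed leaf. For a generic change of variables, the map from the original coefficients to these is surjective. Hence $\Theta_F$ pulls back to a nonzero polynomial, and the algorithm again succeeds with high probability.

## 5 Formulas of any depth: Proof of Theorem 2

We now recover the tree itself, so spurious answers must be excluded. In addition to Definition 4.1, we assume conditions (N3)–(N6), each stated where it is used. Appendix A shows that they also hold outside a hypersurface of the required degree.

**Algorithm 2** Exact reconstruction from a natural proof

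```
Input:  Black-box access to f and D.
Output: The hidden formula.
1. Find the restrictions of the leaves to Π.
2. Partition them into bottom gates and extend them to all variables.
3. Compute the derivative of f with respect to each bottom gate, on a
   subspace where that gate vanishes.
4. Merge sibling subformulas until one formula remains.
```

### 5.1 Finding the leaves and the bottom gates

A *flat* is a component of some $X_j$ that is an affine subspace of codimension $k+1$, and at some point of which the Jacobian of $\Phi_{j,1},\dots,\Phi_{j,k+1}$ has rank $k+1$.

- **(N3)** Any $r$ leaves have independent linear parts on $\Pi$, and every flat is $V(S)$ for a set $S$ of $k+1$ leaves.

The affine forms vanishing on two flats $V(S)$ and $V(S')$ are spanned by $S\cap S'$. By Claim 4.2, any $k+1$ leaves of a bottom gate define a flat. So the hyperplanes spanned by pairs of flats are exactly the zero sets of the leaves in $\Pi$.

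For a set $S$ of leaves, let $\nu(S)$ be the least $j$ such that $E_j(JF(\mathbf z,\mathbf w))$ remains nonzero after setting $z_i=0$ for all $i\in S$.

- **(N4)** For $|S|\le k+2$, the polynomial $\Phi_{\nu(S),1}$ does not vanish identically on $V(S)$.

For these sets, we compute $\nu(S)$ as the least $j$ with $\Phi_{j,1}|_{V(S)}\ne0$.

**Claim 5.1.** *If $S$ consists of at least $k+1$ leaves of a bottom gate $P$, then $\nu(S)=j_P+1$. Two leaves belong to the same bottom gate if and only if exchanging them preserves $\nu$ on all sets of size at most $k+2$.*

*Proof.* When $k+1$ leaves of $P$ vanish, Equation (1) gives $JF=JA$. This proves the first statement. Exchanging two leaves of one bottom gate preserves $F$, and hence $\nu$.

Conversely, suppose that exchanging $i\in P$ with $i'\notin P$ preserves $\nu$. Choose a set $S\subset P\setminus\{i\}$ of size $k$ and a further leaf $i''$ of $P$. Then
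$$\nu(S\cup\{i'\})=\nu(S\cup\{i\})=\nu(S\cup\{i,i''\})=\nu(S\cup\{i',i''\}).$$
Write this common value as $j+1$, and set $z_{i'}=0$. Since $A$ involves no leaf of $P$, the last expression shows that $E_j(JA)\equiv0$ and $\nabla E_j(JA)\not\equiv0$.

Now also set $z_l=0$ for $l\in S$. Then
$$JF=JA+R\prod_{l\in S}w_l,\qquad R=PH\Big/\prod_{l\in S}z_l.$$
Here $R$ remains nonzero, because the factors of $H$ are sum gates, and by Fact 1 none is divisible by $z_{i'}$. The part of $E_j(JF)$ of degree $k$ in $(w_l)_{l\in S}$ is
$$R\,\Big\langle\nabla E_j(JA),\prod_{l\in S}w_l\Big\rangle .$$
This is nonzero, since products of linear forms span $\mathcal V$. Hence $\nu(S\cup\{i'\})\le j$, a contradiction. □

We now know the bottom gates and their indices, and therefore a genuine certificate for every leaf. Evaluating these certificates gives the full affine forms $\hat\ell_i=\ell_i/\ell_i(0)$.

### 5.2 Recovering the tree

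Put $\hat P=\prod_{i\in P}\hat\ell_i$ for each bottom gate $P$. Regard $f$ formally as a read-once polynomial in the $\hat P$, each carrying an unknown nonzero scalar. Let $H_{\hat P}$ be its derivative with respect to $\hat P$.

Choose a set $S_P$ of $k$ leaves in each $P$. On $V(S_P)$, consider
$$\Psi_\beta(\lambda)=E_{j_P}\Big(J_\beta f-\lambda\prod_{i\in P\setminus S_P}\hat\ell_i\prod_{i\in S_P}d_\beta\hat\ell_i\Big),\qquad\beta=1,2.$$
At $\lambda=H_{\hat P}$ the argument equals $J_\beta A$, so both polynomials vanish.

- **(N5)** For every choice of $S_P$, the gcd of $\Psi_1$ and $\Psi_2$ over the function field of $V(S_P)$ has degree one.

A gcd computation thus gives $H_{\hat P}$ on $V(S_P)$. What remains is a read-once reconstruction problem, in the spirit of [BHH95], with restricted access to the derivatives.

We maintain explicit formulas $g_1,\dots,g_p$, called *pieces*, on disjoint sets of bottom gates. They satisfy
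$$f=F'(\gamma_1g_1,\dots,\gamma_pg_p)$$
for an unknown shape $F'$ and unknown nonzero scalars $\gamma_i$. Initially the pieces are the $\hat P$. If a piece $g$ contains $\hat P$, the derivative of $f$ with respect to $g$ is
$$H_g=H_{\hat P}\big/(\partial g/\partial\hat P),$$
which we know on $V(S_P)$.

**Claim 5.2.** *Let $g,g'$ be distinct pieces with scalars $\gamma,\gamma'$, containing $\hat P,\hat P'$ respectively. Let a bar denote the formal substitution $\hat P=\hat P'=0$.*

1. *The pieces are inputs of the same sum gate of $F'$ if and only if $\overline{H_g}/\overline{H_{g'}}$ is constant. The constant is then $\gamma/\gamma'$.*
2. *They are inputs of the same product gate if and only if $\overline{gH_g}=\overline{g'H_{g'}}\neq0$.*

*Proof.* Let $L$ be their lowest common ancestor in $F'$, and let $G,G'$ be the inputs of $L$ containing them. Put $u=\partial G/\partial g$ and $u'=\partial G'/\partial g'$. These are nonzero polynomials in disjoint variables, and they involve neither $\hat P$ nor $\hat P'$. Moreover, $u$ is constant exactly when $G$ is a leaf of $F'$.

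Suppose that $L$ is a sum gate. Then $H_g/H_{g'}=u/u'$, which is constant exactly when $G$ and $G'$ are both leaves. The equality $\bar gu=\bar g'u'\ne0$ is impossible, since its two sides have disjoint variables and no constant terms.

Suppose that $L$ is a product gate. Then $G$ and $G'$ are products of sum gates of $F$, so $\bar G$ and $\bar G'$ are nonconstant. We have
$$\frac{\overline{H_g}}{\overline{H_{g'}}}=\frac{\bar G'/u'}{\bar G/u},$$
and the second test is equivalent to $\bar gu/\bar G=\bar g'u'/\bar G'\ne0$.

If $G$ is a leaf, then $\bar G/u$ is nonconstant and $\bar gu/\bar G=1$. Otherwise $G$ is a sum gate of $F'$, and $\bar G$ involves a variable absent from both $u$ and $g$. In that case neither $\bar G/u$ nor $\bar gu/\bar G$ is a nonzero constant. The same holds for $G'$, whose variables are disjoint from those of $G$. So the first test fails, and the second succeeds exactly when $G$ and $G'$ are both leaves. □

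In each round we test all pairs and merge every class of sibling pieces. Below a sum gate we form $\sum_i(\gamma_i/\gamma_1)g_i$, and below a product gate we form $\prod_ig_i$. Up to scalars, the pieces of each round depend only on $F$.

- **(N6)** In all rounds and for all choices above, $\partial g/\partial\hat P$ is nonzero on $V(S_P)$, and $H_g$ is nonzero on $V(S_P\cup S_{P'})$. The tests of Claim 5.2 have the same outcomes on $V(S_P\cup S_{P'})$ as they have formally.

After at most $s$ rounds one piece remains. The value $f(0)$ determines its scalar. Merging adjacent gates of the same kind gives the hidden tree.

Apart from evaluating $J_\beta f$ and $E_j$, every step enumerates sets of $O(k)$ leaves or manipulates polynomials in $O(k)$ variables. Fact 2 therefore gives the stated running time. This proves Theorem 2. □

## 6 Proofs of the four claims from Section 4

### 6.1 Proof of Claim 4.1

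Let $S^h$ consist of the members of $S$, restricted to $\Pi'$ and homogenized to their degrees $\deg Q$. We first show that $(S^h)$ is prime of height $|S|$ and does not contain $t_0$. For $\Pi'=\Pi$ this is (N1).

Otherwise let $u$ be the additional coordinate, so that $\Pi$ is given by $u=0$. By (N1), the ideal $(S^h,u)$ is prime of height $|S|+1$. Its generators are homogeneous, so they form a regular sequence in any order. Thus $u$ is a nonzerodivisor in the graded ring
$$B=\mathbb C[t_0,\mathbf t,u]/(S^h),$$
and $B/uB$ is a domain. Every nonzero element of $B$ is a power of $u$ times an element outside $uB$. Hence $B$ is a domain. Also $t_0\ne0$ in $B$, because this holds in $B/uB$.

Dehomogenizing shows that $(S)$ is prime of height $|S|$. If $g\in(S)$, then a power of $t_0$ times the homogenization of $g$ lies in $(S^h)$. By primality, so does the homogenization itself. This gives the degree bound.

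Finally, for $S=\{Q\}$ the homogenized form is irreducible and is not a scalar multiple of $t_0$. It is therefore not divisible by $t_0$, so $Q$ has its full degree on $\Pi'$. □

### 6.2 Proof of Claim 4.2

Let $S=\{Q_0,\dots,Q_k\}$, $j=j_P$ and $R=PH/\prod_iQ_i$. Expand $R\prod_iQ_i$ at $\mathbf x$ along block $\beta$, writing each factor $Q_i$ as
$$Q_i(\mathbf x)+d_\beta Q_i(\mathbf x)+\text{terms of higher degree in }\mathbf y .$$
A term that uses none of the values $Q_i(\mathbf x)$ has degree at least $k+1$ in $\mathbf y$. A term that uses two or more of them has coefficients in $(S)^2$. Therefore
$$J_\beta f\equiv J_\beta A+R\sum_iQ_i\prod_{l\ne i}d_\beta Q_l\pmod{(S)^2}.$$
Apply $E_j$ and use $E_j(J_\beta A)=0$. We obtain
$$\Phi_{j,\beta}\equiv R\sum_ih_{\beta i}Q_i\pmod{(S)^2}. \tag{3}$$

Thus $\Phi_{j,\beta}=\sum_iM_{\beta i}Q_i$ for polynomials $M_{\beta i}\equiv Rh_{\beta i}\pmod{(S)}$. Let $M$ be the square matrix formed by the first $k+1$ rows. On the open set $\det M\ne0$, the varieties $X_j(\Pi')$ and $V_{\Pi'}(S)$ coincide.

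By Claim 4.1, $V(S)$ is irreducible and no factor of $R$ vanishes identically on it. Together with (N2), this gives a point $\mathbf t^*\in V(S)$ with $\det M(\mathbf t^*)\neq0$. Since $V_{\Pi'}(S)$ is irreducible, it is the unique component of $X_j(\Pi')$ through $\mathbf t^*$.

We may also choose $\mathbf t^*$ to be a smooth point of $V(S)$. As $(S)$ is prime of height $k+1$, the gradients of the $Q_i$ on $\Pi$ are independent there. Equation (3) then gives the assertion about the Jacobian. □

### 6.3 Proof of Claim 4.3

By Claim 4.1 and the assumption on $\deg g$, we can write
$$g=\sum_{Q\in S}c_QQ+uG=\sum_{Q\in S'}c_QQ+u'G'$$
with constants $c_Q$. If some $c_Q$ were nonzero, then $Q$ would lie in the ideal generated by the other members of $S\cup S'\cup\{G,G'\}$. This is impossible, because the ideal of this set has height equal to its cardinality. Hence $g=uG=u'G'$. □

### 6.4 Proof of Claim 4.4

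On $V(S)$, the $k$ factors in $S$ vanish, so
$$J_1f=J_1A+R\prod_{Q\in S}d_1Q .$$
By Equation (2), the displayed equation of the claim holds on the graph $\lambda=R/u$.

Choose another input $Q_0$ of $P$, and form the matrix $h$ for $S\cup\{Q_0\}$. Along the graph, the derivative of the equation with respect to $\lambda$ is $-u\,h_{1,0}$. Neither factor vanishes identically on the irreducible variety $V(S)$, by Claim 4.1 and (N2). So the equation defines a proper subvariety of $V(S)\times\mathbb C$. The graph is irreducible and has codimension one in $V(S)\times\mathbb C$. It is therefore a component. □

## A Non-degeneracy of random formulas

Call a set of coefficient vectors $(a_{ij})$ *small* if it lies in a hypersurface of degree $(s\delta)^{\mathrm{poly}(k)}$. A union of $(s\delta)^{\mathrm{poly}(k)}$ small sets is small, so we may treat each condition separately for each choice of nodes. The vanishing of a node at the origin defines a small set.

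Note that $\boldsymbol\ell|_\Pi,\mathbf w^1,\dots,\mathbf w^{r+1}$ are given by disjoint sets of coefficients. No other coefficients enter the conditions.

**Claim A.1.** *Let $S$ be a set of at most $r-1$ leaves and sum gates with disjoint subtrees. Let $G(\mathbf z,\mathbf w^1,\dots,\mathbf w^{r+1})$ be a polynomial of degree $(s\delta)^{\mathrm{poly}(k)}$ that is not in the ideal $(S)$. Outside a small set, $S$ satisfies the conclusion of (N1), and $G(\boldsymbol\ell(\mathbf t),\mathbf w^1,\ldots,\mathbf w^{r+1})$ does not vanish identically on $V(S)$.*

*Proof.* We first prove the conclusion for generic coefficients. The polynomials $Q(\mathbf z)$, for $Q\in S$, are irreducible and use disjoint variables. A tensor product of domains over $\mathbb C$ is a domain, so $(S)$ is prime.

Their leading forms also use disjoint variables. Hence their homogenizations, together with the homogenizing variable $z_0$, form a regular sequence. It follows that the homogenizations generate a prime ideal of height $|S|$ that does not contain $z_0$.

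Add unused variables $z_i$, if necessary, so that there are at least $r$. Substituting generic $\boldsymbol\ell|_\Pi$ then amounts to restricting to a generic projective $r$-plane. The section has dimension $r-|S|\ge1$, so Bertini's theorem shows that it is reduced and irreducible. Its defining ideal is a complete intersection, hence unmixed, hence prime. A generic section also cuts the proper subvarieties $z_0=0$ and $G=0$ in smaller dimension.

It remains to bound degrees. Take the resultant of the forms in (N1) and $r-|S|+1$ linear forms with indeterminate coefficients. It is nonzero exactly when the intersection has the expected dimension. In that case it is the product of the Chow forms of the components, with multiplicities. So it is absolutely irreducible exactly when the ideal is prime of height $|S|$.

The degrees of this resultant in the indeterminates and in the $a_{ij}$ are $s^{\mathrm{poly}(k)}$. By [Kal95], there are polynomials of degree $e^{O(1)}$ in the coefficients of a degree-$e$ polynomial that all vanish exactly when it is reducible over $\mathbb C$ or has smaller degree. One of them is nonzero at our generic resultant. Thus primality fails only on a small set.

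For $G$, take the resultant of the forms in (N1), the homogenization of $G$, and $r-|S|$ indeterminate linear forms. It is generically nonzero, and it is zero whenever $G$ vanishes identically on $V(S)$. Any nonzero coefficient of it gives the required hypersurface. The same argument applies to $t_0$ in place of $G$. □

**Conditions (N1) and (N2).** Claim A.1 gives (N1). For (N2), regard $h$ as a matrix of polynomials in $\mathbf z$ and the $\mathbf w^\beta$. Since $(S)$ is prime, it suffices to show that $\det h$ and each $h_{1i}$ lie outside it.

On the leaves outside $P$, choose $(\mathbf z,\mathbf w)$ with $\nabla E_{j_P}(JA)\ne0$, using Equation (2). Choose linear forms $L_1,\dots,L_k$ whose product is not annihilated by this gradient. On the leaves below each $Q_i$, choose a smooth point of the hypersurface $Q_i=0$.

The forms $dQ_0,\dots,dQ_k$ can now be prescribed independently, without changing $JA$. Set $dQ_i=0$ for one $i$, and let the others be $L_1,\dots,L_k$. The resulting row of $h$ has exactly one nonzero entry, in position $i$. Each block can use its own choice of $i$. Therefore neither $\det h$ nor any $h_{1i}$ lies in $(S)$.

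This completes what is needed for Theorem 1. In the rest of this appendix, $F$ is as in Theorem 2.

**Condition (N3).** Independence of the leaves is the non-vanishing of at most $s^r$ determinants. For the flats, define
$$Z_j=\{\mathbf z\in\mathbb C^s:\ E_j(JF(\mathbf z,\mathbf w))=0\text{ for all }\mathbf w\}.$$
If $\boldsymbol\ell(\mathbf t)\notin Z_j$, then $\mathbf t\in X_j$ imposes a nontrivial condition on each of the $r+1$ tuples $\mathbf w^\beta$. Since $\mathbf t$ ranges over only $r$ dimensions, for generic coefficients $X_j$ is exactly the section of $Z_j$ by the affine $r$-plane $\boldsymbol\ell(\Pi)$.

By Bertini's theorem, a flat is then the section of a component of $Z_j$ that has codimension $k+1$ and degree one. Such a component is an affine subspace.

Consider the torus of rescalings $z_i\mapsto\tau_iz_i$ with $\prod_{i\in P}\tau_i=1$ for every bottom gate $P$. It fixes $F$ and is connected, so it preserves each component of $Z_j$. It acts on $1,z_1,\dots,z_s$ by distinct characters. The affine forms vanishing on our component are therefore spanned by some of the $z_i$. This proves (N3) for generic coefficients.

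To bound the degree, observe that a flat on which at most $k$ leaves vanish identically is witnessed by a point and a basis in echelon form. These take $q=O(r^2)$ variables. The requirements are that the $\Phi_{j,\beta}$ vanish on the affine subspace so described, and that a chosen Jacobian minor and all leaves outside a chosen $k$-set are nonzero at the point. One more variable, included in $q$, turns these inequations into an equation.

So the bad set is a union of at most $\delta s^k4^r$ projections of varieties defined in degree $e=\mathrm{poly}(s,\delta,r)$. We have just shown that these projections are not dense. Replace the equations of each variety by $q+1$ generic linear combinations of them. This adds only components of codimension $q+1$, whose projections are also not dense. By Bézout's inequality [Hei83], the whole projection lies in a hypersurface of degree at most $e^{q+1}$.

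**Conditions (N4)–(N6).** Condition (N4) follows from Claim A.1 and the definition of $\nu$.

For (N5), one affine change of variable from $\lambda$ to $\rho$ turns both $\Psi_\beta$ into
$$E_{j_P}\Big(J_\beta A+\rho\prod_{i\in S_P}w_i^\beta\Big)=\rho\,\psi_\beta(\rho).$$
Generically $\psi_\beta(0)\ne0$, as in the argument for (N2). Rescaling one $w_i^2$ with $i\in S_P$ rescales the roots of $\psi_2$ and leaves $\psi_1$ unchanged. Their resultant is therefore a nonzero polynomial. It does not involve the $z_i$ with $i\in P$, so Claim A.1 applies.

Condition (N6) consists of $s^{O(k)}$ requirements. Each says that a nonzero polynomial, or a non-proportional pair of polynomials, of degree $O(s)$ remains so on $V(S)$, where $S$ is a set of at most $2k$ leaves. Cramer's rule provides two distinct points of $V(S)$. The values of the other leaves at these two points are unconstrained. After clearing denominators, each requirement follows from the non-vanishing of a nonzero polynomial of degree $\mathrm{poly}(s,k)$ in the $a_{ij}$. □

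## B Proof of Fact 4

This is the relative rank argument of [LST21], phrased in terms of derivatives. All implied constants depend only on $c,\Delta,\epsilon$.

Let $\mu=\lceil n^{\epsilon/2}\rceil$ and $\gamma=\lceil 2c/\epsilon\rceil$, so that $s\le\mu^\gamma$. Put
$$\alpha_0=(2\Delta+1)\gamma+1,\qquad\sigma_0=2,\qquad\sigma_{i+1}=4\alpha_0\sigma_i^2,\qquad k=\sigma_{2\Delta}.$$
Split $[k]$ into $k_1$ *row indices* and $k_2$ *column indices*, with $|k_1/\sqrt2-k_2|\le1$. Give each row index its own set of $\lfloor\mu^{1/\sqrt2}\rfloor$ variables, and each column index its own set of $\mu$ variables. These make up $\mathbf y$, so $m\le k\mu\le n^\epsilon$ for large $n$.

Let $g$ be analytic at the origin, and let $B\subseteq[k]$ be nonempty. Let $M_B(g)$ be the matrix of mixed derivatives of $g$ at the origin that use one variable from each set in $B$. Its rows are indexed by the choices for the row indices, and its columns by the choices for the column indices. Define
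$$\rho_B(g)=\frac{\operatorname{rank}M_B(g)}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}.$$
This relative rank is at most one, is subadditive, and is multiplicative under Kronecker products.

If $B$ has $p$ row indices and $q$ column indices, then $|p^2-2q^2|\ge1$, and so $|p/\sqrt2-q|\ge1/(2|B|)$. The dimensions of the matrix alone therefore give
$$\rho_B(g)=O\big(\mu^{-1/(4|B|)}\big). \tag{4}$$

Call $g$ *$(\sigma,\alpha)$-thin* if $\rho_B(g)=O(\mu^{-\alpha})$ whenever $|B|\ge\sigma$. Affine forms are $(2,\alpha_0)$-thin. A sum of at most $s$ functions that are $(\sigma,\alpha)$-thin is $(\sigma,\alpha-\gamma)$-thin.

Suppose that $g$ is $(\sigma_i,\alpha)$-thin with $\alpha\le\alpha_0$, and that $\varphi$ is a univariate function analytic at $g(0)$. We claim that $\varphi\circ g$ is $(\sigma_{i+1},\alpha)$-thin. The chain rule gives
$$M_B(\varphi\circ g)=\sum_{\pi}\varphi^{(|\pi|)}(g(0))\bigotimes_{B'\in\pi}M_{B'}(g),$$
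where $\pi$ ranges over the partitions of $B$. Let $|B|\ge\sigma_{i+1}$. If $\pi$ has a part of size at least $\sigma_i$, its term has relative rank $O(\mu^{-\alpha})$ by hypothesis. Otherwise $\pi$ has at least $4\alpha_0\sigma_i$ parts, each of size less than $\sigma_i$, and Equation (4) bounds its term by $O(\mu^{-\alpha_0})$. This proves the claim.

Now take a formula $g$ of the given size and product-depth in which no node vanishes at the origin. Near the origin, each product gate is the exponential of a sum of logarithms. A path contains at most $\Delta$ product gates and $\Delta+1$ sum gates. Hence $g$ is $(k,1)$-thin.

The two dimensions of $M_{[k]}(g)$ differ by a factor $O(\mu)$. Its rank is therefore $O(\mu^{-1/2})$ times the smaller dimension. For large $n$, all its maximal minors vanish. By continuity, this also holds for formulas in which some node vanishes at the origin.

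The entries of $M_{[k]}(g)$ are the coefficients of distinct monomials of degree $k$. Any fixed maximal minor is the required natural proof $D$. □
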